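# The Worst Case of Philip's Algorithm on Simplices and Simplicial Cones of Given Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philip's algorithm finds the point of a polyhedron nearest to a given point by following the projection of a line segment. We study it on a simplex with $N$ vertices and on a cone with $N$ linearly independent generators. We assume that the matrix of the inner product, in the coordinates given by these points, has condition number at most $\kappa>1$, and we count the faces that the projection occupies for a positive time. If the algorithm starts at the barycenter, the largest possible count is $2^{\gamma N}$, up to a factor that is polynomial in $N$ for fixed $\kappa$. Here $\gamma=((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$ for the simplex and $\gamma=((\kappa-1)/(\kappa+1))^2$ for the cone. No other positive starting weights fixed in advance give a smaller exponent. The greedy starting procedure proposed with the algorithm has an exponentially larger worst case: on a cone it can lead through a fixed fraction of all $2^N$ faces, for every fixed $\kappa>1$.

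## 1. Introduction

Let $A=\{a_1,\dots,a_N\}$, $N\ge2$, be the unit vectors of $R^N$. Measure distances with the inner product $(x,y)=x^\top Cy$, where $C$ is symmetric and positive definite. For a given point $d$ we consider

$$\inf\{\|x-d\|:x\in\operatorname{conv}(A)\},\tag{I}$$

$$\inf\{\|x-d\|:x\in\operatorname{cone}(A)\}.\tag{II}$$

PHILIP [1] solves such problems by choosing a point $c\in\operatorname{conv}(A)$ and following the nearest point $Py(\lambda)$ to

$$y(\lambda)=c+\lambda(d-c),\qquad 0\le\lambda\le1 .$$

He proved that the method is finite, and observed computing times roughly proportional to the dimension times the number of points. He offers two ways to start [1, section 6]. One is to take any $c$ with positive barycentric coordinates. The other, recommended when nothing is known about the solution, is a *starting algorithm*, which selects a face greedily and takes its barycenter. We shall determine how far the finiteness can be improved to a bound in terms of the shape of the simplex or cone.

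The *index set* of a point $x\ge0$ is $\{i:x_i>0\}$. Let $t(C,c,d)$ be the number of index sets that $Py(\lambda)$ has on $\lambda$-intervals of positive length. The algorithm spends a step on each of these, and makes no other steps unless it meets a degeneracy. Clearly $1\le t\le2^N$.

For $\kappa>1$, let $\mathcal C(\kappa)$ be the set of symmetric matrices with all eigenvalues in $[1,\kappa]$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

$$\gamma=\rho^2,\quad \gamma^*=1-\frac1\kappa\quad\text{for (I)};\qquad\qquad \gamma=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\quad\gamma^*=1\quad\text{for (II)}.$$

We shall prove the following for both problems.

1. If $c$ is the barycenter, then $t\le N^{D}2^{\gamma N}$ for all $C\in\mathcal C(\kappa)$ and all $d$, where $D$ depends only on $\kappa$ (Theorem 1).
2. For every $c$ with positive coordinates, there are $C\in\mathcal C(\kappa)$ and $d$ with $t\ge 2^{\gamma N-2}$ (Theorem 2).
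3. There are $C\in\mathcal C(\kappa)$ and $d$ for which the starting algorithm leads to $t\ge2^{\gamma^*N-13/\rho^2}$ (Theorem 3).

For instance, on a simplex with $\kappa=4$ the worst case from the barycenter is $2^{N/9}$ up to a polynomial factor, while the starting algorithm can cost a constant times $2^{3N/4}$. It also follows that the worst case from the barycenter is polynomial exactly when $\kappa=1+O(\sqrt{\log N/N})$.

Exponentially long parametric paths are well known. MURTY [2] found them for linear complementarity problems, and FATHI [3] for such problems with symmetric positive definite matrices. See also GÄRTNER, JAGGI and MARIA [4] for the distance between polytopes, MAIRAL and YU [5] for the Lasso, and BLACK and XUE [6] for linear programs on which every choice of auxiliary objective is bad. In the other direction, PANG and CHANDRASEKARAN [7] give a positivity condition under which $N$ pivots suffice, and LI and SINGER [8] prove a polynomial bound for the Lasso with randomly perturbed data. We know of no earlier determination of the growth rate as a function of the condition number. Our section 5 uses the doubling construction of [2], [5] and KLEE and MINTY [9]. The idea of grouping the pieces of a path so that few indices vary within a group occurs in [8]. There the groups are short parameter intervals, whereas ours are formed from the velocities.

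*Remark 1.* Any simplex, and any cone with linearly independent generators, takes the above form after a change of coordinates. In (II), $C$ is the Gram matrix of the generators. In (I), the assumption means that the simplex is the image of a regular simplex under an affine map whose greatest and least stretchings have ratio at most $\sqrt\kappa$. Multiplying $C$ by a positive number changes nothing.

*Remark 2.* The upper bound does not count work spent in resolving degeneracies. The lower bounds do not rely on degeneracy, since they persist under small changes of $d$. The examples use numbers of very different sizes and say nothing about typical problems.

## 2. A General Outline of the Proofs

We write $\langle x,y\rangle$ and $|x|$ for the ordinary Euclidean inner product and norm, and $x_K$ for the part of $x$ with indices in $K$. The vector $e$ has all coordinates equal to one, and $e_K$ has ones on $K$ and zeros elsewhere. To treat both problems together, put

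$$H=\{x:\langle e,x\rangle=0\}\ \text{ in (I)},\qquad H=R^N\ \text{ in (II)}.$$

Let $L(K)$ be the affine hull of $\{a_i:i\in K\}$ in (I) and the linear hull in (II). Let $P_K$ be the projection on $L(K)$ in the norm $\|\ \|$.

We use the parameter $\tau=1/\lambda$ and put $b=d-c$ and $x(\tau)=\tau Py(1/\tau)$. By the Kuhn–Tucker conditions, $x=x(\tau)$ is characterized by

$$w=C(x-\tau c-b)+\nu e,\qquad x-\tau c\in H,\qquad x\ge0,\quad w\ge0,\quad\langle x,w\rangle=0.\tag1$$

The multiplier $\nu$ is zero in (II). In (I) it is determined by $x$, since $x\ne0$.

We call a solution *strict* if $x+w$ has positive coordinates. Once the index set is prescribed, a solution is found from a nonsingular linear system. A strict solution therefore keeps its index set under small changes of $\tau$ and of the data.

Let $K(\tau)$ be the index set of $x(\tau)$, and call $\tau>1$ *regular* if $K(\tau)$ is constant near $\tau$. Thus $t$ is the number of index sets at regular values. At a regular value with index set $K$, the derivatives satisfy

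$$w'=C(x'-c)+\nu'e,\qquad x'-c\in H,\qquad x_i'=0\ \ (i\notin K),\qquad w_i'=0\ \ (i\in K).\tag2$$

They depend only on $K$, and $x'=P_Kc$. We say that an index $i$ is *$\eta$-slow* for $K$ if $|x_i'|\le\eta$ and $|w_i'|\le\eta$.

In section 3 we show that only the slow indices can contribute more than a polynomial factor to $t$. In section 4 we show that at most $\gamma N+1$ indices are slow when $c$ is the barycenter. In sections 5 and 6 we make nearly $\gamma N$ indices slow and lead them through all their subsets. The starting algorithm is treated in section 7. Its weakness is that it may stop at a proper face, and then all indices outside that face can be slow.

## 3. The Velocities of the Solution

In this section $C\in\mathcal C(\kappa)$, $c\in\operatorname{conv}(A)$ and $d$ are arbitrary. The sign $\lesssim$ hides a factor that depends only on $\kappa$.

Fix an integer $m\ge1$. In propositions 1–4, *all parameter values are regular and satisfy $m\le|K(\tau)|<2m$.* We define the *velocity* and the *slope* by

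$$V(\tau)=(x'(\tau),\nu'(\tau)),\qquad V(\sigma,\tau)=\Big(\frac{x(\tau)-x(\sigma)}{\tau-\sigma},\frac{\nu(\tau)-\nu(\sigma)}{\tau-\sigma}\Big).$$

Distances between such pairs are measured in the norm $[\xi,\mu]=|\xi|+\sqrt m\,|\mu|$.

Let $(\xi,\mu)$ be the difference of any two velocities or slopes. Then $\xi\in H$, and the corresponding difference for $w$ is $\zeta=C\xi+\mu e$. Hence, for $m\le|K|<2m$,

$$|\xi|^2\le\langle\xi,\zeta\rangle,\qquad|\zeta_K|\lesssim[\xi,\mu],\qquad[\xi,\mu]\lesssim|\xi|+|\zeta_K|.\tag3$$

**Proposition 1.** *If $[V(\sigma)-V(\tau)]\le\delta$, then $[V(\sigma,\tau)-V(\sigma)]\lesssim\delta$.*

*Proof.* By the triangle inequality we may assume $h=\tau-\sigma>0$. Put $K=K(\sigma)$, $J=K(\tau)$ and $(\xi,\mu)=V(\sigma,\tau)-V(\sigma)$, so that

$$h\xi=x(\tau)-x(\sigma)-hx'(\sigma),\qquad h\zeta=w(\tau)-w(\sigma)-hw'(\sigma).$$

We have $\zeta_i=0$ on $K\cap J$ and $\xi_i=0$ outside $K\cup J$. Further,

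$$\zeta_i\ge0,\ \ \xi_i\le|x_i'(\sigma)|\quad(i\in K\setminus J),\qquad \xi_i\ge0,\ \ \zeta_i\le|w_i'(\sigma)|\quad(i\in J\setminus K).$$

Since $x'(\tau)$ vanishes outside $J$ and $w'(\tau)$ vanishes on $J$, the hypothesis gives $|x'(\sigma)_{K\setminus J}|\le\delta$ and $|w'(\sigma)_J|\lesssim\delta$. Therefore

$$|\xi|^2\le\langle\xi,\zeta\rangle\lesssim\delta(|\zeta_K|+|\xi|)\lesssim\delta[\xi,\mu].$$

If $\mu<0$, then $\zeta\ge0$ on $K$ gives $\sqrt m\,|\mu|\le|C\xi|$. If $\mu\ge0$, the upper bounds for $\zeta$ on $J$ give $\sqrt m\,\mu\le|C\xi|+|w'(\sigma)_J|$. In both cases $[\xi,\mu]\lesssim|\xi|+\delta$. Thus $|\xi|^2\lesssim\delta(|\xi|+\delta)$, which implies $|\xi|\lesssim\delta$ and the assertion. QED.

**Proposition 2.** *If $\tau_1$ lies between $\tau_0$ and $\tau_2$, and $[V(\tau_0,\tau_1)-V(\tau_1,\tau_2)]\le\delta$, then $[V(\tau_0,\tau_1)-V(\tau_1)]\lesssim\delta$.*

*Proof.* Put $K=K(\tau_1)$ and $(\xi,\mu)=V(\tau_0,\tau_1)-V(\tau_1)$. For $i\notin K$, the nonnegative function $x_i$ vanishes at $\tau_1$. Its two slopes have weakly opposite signs, so each is bounded in absolute value by their difference. The same holds for $w_i$ when $i\in K$. By (2) and (3), the part of $\xi$ outside $K$ has norm at most $\delta$, and $|\zeta_K|\lesssim\delta$.

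Since $\xi$ vanishes outside $K\cup K(\tau_0)$, we get

$$|\xi|^2\le\langle\xi,\zeta\rangle\lesssim\delta(|\xi|+|\zeta_{K(\tau_0)}|)\lesssim\delta[\xi,\mu].$$

By (3) we have $[\xi,\mu]\lesssim|\xi|+\delta$, and we conclude as before. QED.

**Proposition 3.** *For $0<\eta<1$ there is an integer $n(\kappa,\eta)$ with the following property. Let $T$ be a finite set of parameter values on one side of $\tau_0$, and suppose that the slopes $V(\tau_0,\tau)$, $\tau\in T$, have diameter at most $\delta$. Then $T$ can be divided into at most $n(\kappa,\eta)$ classes, in each of which these slopes have diameter at most $\eta\delta$.*

*Proof.* We may assume $\delta>0$. The matrix $E=I-C/\kappa$ has norm at most $1-1/\kappa$. By (1), $x$ is the positive part $(x-w/\kappa)_+$. Put $z=x(\tau_0)-w(\tau_0)/\kappa$ and

$$\varphi_h(y)=\frac{(z+hy)_+-z_+}{h}.$$

With $h=\tau-\tau_0$, the slope $(f,\mu)=V(\tau_0,\tau)$ satisfies

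$$f=\varphi_h\big(Ef+(Cc-\mu e)/\kappa\big).\tag4$$

The map $\varphi_h$ does not increase distances. For fixed $y$, every coordinate of $\varphi_h(y)$ is nondecreasing in $h$, being a difference quotient of a convex function.

Let $\varepsilon=\eta/(16\kappa)$. First divide $T$ into at most $1+1/\varepsilon$ classes in which $\sqrt m\,\mu$ varies by at most $\varepsilon\delta$. In one class, let $\bar\mu$ be the largest value of $\mu$ if $h>0$, and the smallest if $h<0$. Replacing $\mu$ by $\bar\mu$ in (4) does not raise any coordinate of $z+hy$. It therefore affects the right side only on $K(\tau)$, which has fewer than $2m$ elements. With $p=(Cc-\bar\mu e)/\kappa$ we obtain, throughout the class,

$$|f-\varphi_h(Ef+p)|\le2\varepsilon\delta .$$

Suppose that in a subclass all the vectors $f$ lie within distance $r\le\delta$ of a point $g$. Put $\Phi(h)=\varphi_h(Eg+p)$. Then

$$|f-\Phi(h)|\le(1-1/\kappa)r+2\varepsilon\delta .$$

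In particular, the points $\Phi(h)$ of the subclass lie within $4\delta$ of $g$. Their coordinates are monotone in $h$, so for values $h_1<\dots<h_l$ in the subclass,

$$\Sigma_j|\Phi(h_{j+1})-\Phi(h_j)|^2\le|\Phi(h_l)-\Phi(h_1)|^2\le64\delta^2 .$$

These points can thus be covered by at most $1+64/\varepsilon^2$ balls of radius $\varepsilon\delta$. The subclass splits into that many parts, in each of which the vectors $f$ lie in a ball of radius $(1-1/\kappa)r+3\varepsilon\delta\le\delta$.

Begin with $r=\delta$ and repeat this $j$ times, where $(1-1/\kappa)^j\le\eta/4$. The final radius is at most $\eta\delta/4+3\kappa\varepsilon\delta=7\eta\delta/16$. The slopes in each final class have diameter at most $7\eta\delta/8+\varepsilon\delta\le\eta\delta$. QED.

The next proposition is the main step of the upper bound. Note that its constant does not depend on $N$.

**Proposition 4.** *There is a number $M$, depending only on $\kappa$, such that every set of velocities of diameter at most $\delta$ is the union of at most $M$ sets of diameter at most $\delta/2$.*

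*Proof.* It suffices to bound the size of a set of velocities with mutual distances in $[\delta/4,\delta]$, where $\delta>0$. Choose one parameter value for each of them. Suppose that there are at least $4^{2l}$ values, where $l=2n(\kappa,\eta)+1$ and $\eta$ will be fixed below.

Divide the interval spanned by the values into four equal parts, and keep a part that contains at least a quarter of them. One of the two extreme values has distance from this part at least twice the length of the part. Set that value aside, and repeat with the values in the part kept. After $2l$ rounds, choose a remaining value $\tau_0$. Each value set aside is at least twice as far from $\tau_0$ as the next one, and at least $l$ of them lie on one side of $\tau_0$.

By prop. 1, the slopes from $\tau_0$ to these $l$ values have diameter $\lesssim\delta$. By prop. 3, three of them have slopes of diameter $\lesssim\eta\delta$. Call them $\tau_1,\tau_2,\tau_3$ in order of increasing distance from $\tau_0$. For $j=1,2$,

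$$V(\tau_j,\tau_3)-V(\tau_0,\tau_j)=\frac{\tau_3-\tau_0}{\tau_3-\tau_j}\big(V(\tau_0,\tau_3)-V(\tau_0,\tau_j)\big),$$

and the fraction lies between 1 and 2. Prop. 2 gives $[V(\tau_j)-V(\tau_0,\tau_j)]\lesssim\eta\delta$. Hence $[V(\tau_1)-V(\tau_2)]\lesssim\eta\delta$. If $\eta$ is small enough in terms of $\kappa$, this distance is less than $\delta/4$, a contradiction. QED.

We now drop the restriction on the size of the index sets.

**Proposition 5.** *There is a number $D_0$, depending only on $\kappa$, such that the following holds for $0<\eta\le1$. If at most $r$ indices are $\eta$-slow at each regular value, then $t\le(N/\eta)^{D_0}2^r$.*

*Proof.* Let $K$ be nonempty. Since $x'=P_Kc$ and $L(K)$ contains a unit vector, we have $|x'-c|\lesssim1$. Equation (2), at an index in $K$, then gives $|\nu'|\lesssim1$. For each of the values $m=1,2,4,\dots$ up to $N$, the velocities therefore have diameter $\lesssim\sqrt N$. Apply prop. 4 repeatedly until the diameters are at most $\eta/\kappa$. This divides the index sets into at most $(N/\eta)^{D_0}$ groups, within which every $x_i'$ and every $w_i'$ varies by at most $\eta$. The empty set, if it occurs, forms a group by itself.

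If an index $i$ belongs to some but not all sets of a group, then $x_i'$ vanishes for one member and $w_i'$ for another. Thus $i$ is $\eta$-slow for every member. There are at most $r$ such indices, so the group has at most $2^r$ members. QED.

## 4. The Start at the Barycenter

Define the acute angle $\theta$ by $\cos\theta=2\sqrt\kappa/(\kappa+1)$. For $C\in\mathcal C(\kappa)$, the matrix $(C-I)(\kappa I-C)$ is positive semidefinite. This gives $(\kappa+1)\langle u,Cu\rangle\ge|Cu|^2+\kappa|u|^2$, and hence the Kantorovich inequality

$$\langle u,Cu\rangle\ge\cos\theta\,|u|\,|Cu| .\tag5$$

We have $\gamma=\Gamma(\cos\theta)$, where

$$\Gamma(\chi)=\frac{1-\chi}{1+\chi}\ \text{ in (I)},\qquad\Gamma(\chi)=1-\chi^2\ \text{ in (II)}.$$

In both cases $\Gamma$ decreases from 1 to 0 on $[0,1]$, and $|\Gamma'|\le2$.

**Proposition 6.** *If $C\in\mathcal C(\kappa)$ and $c=e/N$, then at most $\gamma N+1$ indices are $N^{-6}$-slow at any regular value.*

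*Proof.* If $K$ contains all indices, then $x'=c$ and no index is slow. Otherwise the vector $u=c-x'\in H$ has a coordinate equal to $1/N$. Let $\Pi$ be the Euclidean orthogonal projection on $H$, and put $v=\Pi Cu=-\Pi w'$. Since $\langle u,v\rangle=\langle u,Cu\rangle$, we have $|v|\ge|u|\ge1/N$. By (5), the cosine of the angle between $u$ and $v$ is at least $\cos\theta$.

Let $S$ be the set of slow indices, $r=|S|$ and $F=K\setminus S$, and let $Z$ be the complement of $K\cup S$. Form $\tilde x$ and $\tilde w$ from $x'$ and $w'$ by putting the coordinates in $S$ equal to zero. Then $\tilde x$ vanishes outside $F$ and $\tilde w$ outside $Z$. The vectors

$$\tilde u=\Pi(c-\tilde x),\qquad\tilde v=-\Pi\tilde w$$

differ from $u$ and $v$ by at most $N^{-11/2}$. They are therefore nonzero, and the cosine $\chi$ of their angle satisfies

$$\chi\ge\cos\theta-4N^{-9/2}.\tag6$$

In (II), $\tilde u$ equals $1/N$ on $S\cup Z$, while $\tilde v$ vanishes outside $Z$. Thus

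$$\chi^2\le\frac{|Z|}{|Z|+r}\le1-\frac rN .$$

In (I), we have $\tilde u=-\Pi\tilde x$, so $F$ and $Z$ are both nonempty. Moreover, $\langle\tilde u,\tilde v\rangle=-\langle e,\tilde x\rangle\langle e,\tilde w\rangle/N$ and

$$|\tilde u|^2\ge\langle e,\tilde x\rangle^2\Big(\frac1{|F|}-\frac1N\Big),\qquad|\tilde v|^2\ge\langle e,\tilde w\rangle^2\Big(\frac1{|Z|}-\frac1N\Big).$$

Since $|F|+|Z|=N-r$, we obtain

$$\chi^2\le\frac{|F||Z|}{(N-|F|)(N-|Z|)}=\frac{|F||Z|}{|F||Z|+rN}\le\Big(\frac{N-r}{N+r}\Big)^2 .$$

In both cases $\chi\le\Gamma^{-1}(r/N)$. Together with (6), this gives $r/N\le\gamma+8N^{-9/2}$. Finally, $8N^{-7/2}<1$ for $N\ge2$. QED.

Propositions 5 and 6 give at once

**Theorem 1.** *There is a number $D$, depending only on $\kappa$, such that in both problems*

$$t(C,e/N,d)\le N^D\,2^{\gamma N}$$

*for all $N\ge2$, all $C\in\mathcal C(\kappa)$ and all $d$.*

*Note:* One value of $D$ serves for all $\kappa\le2$, since prop. 5 can then be applied with $\mathcal C(2)$.

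## 5. A Path through All Index Sets

Our examples will contain an auxiliary system in $k$ variables, with a real parameter $s$:

$$\omega=G\xi-sg-q,\qquad\xi\ge0,\quad\omega\ge0,\quad\langle\xi,\omega\rangle=0.\tag7$$

As before, a solution is strict if $\xi+\omega$ has positive coordinates. We need the classical doubling construction in a form where $G$ is symmetric and close to the identity.

**Proposition 7.** *For every $k\ge1$ there are a symmetric matrix $G$, as close to $I$ as we please, vectors $g,q$, and numbers $s_1<\dots<s_{2^k}$ with the following properties. The system (7) has a strict solution at each $s_j$. The index sets of these solutions are all the subsets of $\{1,\dots,k\}$, and the last one is empty.*

*Note:* These properties survive an increasing affine change of $s$. They also survive multiplication of $g$ and $q$ by a common positive number, which multiplies the solutions by that number.

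*Proof.* For $k=1$, take $\omega=\xi+s$ and $s=\pm1$. Given a system for $k$, with $G$ positive definite and all $s_j>0$, add a variable $\xi_0$ and consider

$$\omega_0=\xi_0-2\delta\langle g,\xi\rangle+s,\qquad\omega=G\xi-2\delta\xi_0g-\delta sg-\delta q .$$

This has the form (7), with a symmetric matrix that tends to $\operatorname{diag}(1,G)$ as $\delta\to0$. Substituting $\xi=\delta\hat\xi$ and $\omega=\delta\hat\omega$, we get

$$\omega_0=\xi_0+s-2\delta^2\langle g,\hat\xi\rangle,\qquad\hat\omega=G\hat\xi-(s+2\xi_0)g-q .$$

At $\delta=0$ the last system gives $\xi_0=\max(-s,0)$ and $s+2\xi_0=|s|$. At the points $\pm s_j$ it therefore has strict solutions with all $2^{k+1}$ index sets, and the set at the largest point is empty. The linear systems that determine these solutions are block triangular and nonsingular. Hence the solutions persist for small $\delta>0$. QED.

## 6. Starting Points with Fixed Weights

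Let $c\in\operatorname{conv}(A)$ have positive coordinates. Let $k$ be the largest integer less than $\gamma N$, subject in (I) to the condition that $N-k$ be even. Then $k\ge\gamma N-2$. Assume for the moment that $k\ge1$.

Let $S$ consist of $k$ indices with the smallest $c_i$. In (I), divide the other indices into two sets $F$ and $Z$, each of size $n=(N-k)/2$. In (II), let $F$ be empty and let $Z$ be the complement of $S$. Put

$$U=\{x\in H:x_Z=0\}.$$

Let $u\in H$ be the vector that equals $c$ on $S\cup Z$ and is constant on $F$. Then $c-u$ is positive on $F$ and zero elsewhere. We write $\bar x_F$ for $x_F$ with its mean subtracted from each coordinate.

**Proposition 8.** *There are a number $\alpha>0$ and a symmetric matrix $C_0$, with all eigenvalues strictly between $1$ and $\kappa$, such that for all $x\in U$*

$$\langle x,C_0u\rangle=0,\qquad\langle x,C_0x\rangle=\alpha\big(|x_S|^2+|\bar x_F|^2\big).$$

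*Proof.* Suppose that a quadratic form on $U$ has orthonormal eigenvectors $z_j$ $(j\ge1)$ with eigenvalues $\alpha_j\in(1,\kappa)$. Write $u=u_0z_0+\Sigma_ju_jz_j$, where $z_0$ is a unit vector orthogonal to $U$ and $u_0>0$. Extend the form to $U+Rz_0$ by bordering $\operatorname{diag}(\alpha_j)$ with the entries $y_j=-\alpha_ju_j/u_0$ and a corner entry $\beta$. Then $u$ is orthogonal to $U$ in the extended form.

By taking Schur complements, we see that all eigenvalues lie in $(1,\kappa)$ if

$$1+\Sigma_j\frac{y_j^2}{\alpha_j-1}<\beta<\kappa-\Sigma_j\frac{y_j^2}{\kappa-\alpha_j}.$$

Such a $\beta$ exists if

$$\Sigma_j\psi(\alpha_j)u_j^2<u_0^2,\qquad\text{where}\quad\psi(\alpha)=\frac{\alpha^2}{(\alpha-1)(\kappa-\alpha)}.\tag8$$

On the orthogonal complement of $U+Rz_0$ we can then take $C_0=\sqrt\kappa\,I$. It remains to verify (8). With $\alpha_*=2\kappa/(\kappa+1)$, direct calculation gives

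$$\frac1{\psi(\alpha_*/\chi)}=\frac{2\chi-\chi^2}{\cos^2\theta}-1 .\tag9$$

In (II), take $\alpha=\alpha_*$. Then (8) reads $|c_S|^2<\tan^2\theta\,|c_Z|^2$. This is true because

$$\frac{|c_S|^2}{|c_Z|^2}\le\frac k{N-k}<\frac\gamma{1-\gamma}=\tan^2\theta .$$

In (I), put $\chi=n/(n+k)=(N-k)/(N+k)$, so that $\cos\theta<\chi<1$, and take $\alpha=\alpha_*/\chi$. The prescribed form has the eigenvalue $\alpha_*$ on the unit vector $z_1=\sqrt{k\chi}\,(e_S/k-e_F/n)$, and the eigenvalue $\alpha$ on its orthogonal complement in $U$. By (9),

$$0<\psi(\alpha_*)<\frac{\chi^2}{1-\chi^2},\qquad0<\psi(\alpha)<\frac\chi{2(1-\chi)} .$$

In particular, both eigenvalues lie in $(1,\kappa)$.

Since (8) is homogeneous in $u$, we may check it after scaling $u$ to have mean 1 on $Z$. Its coordinates on $S$ then lie in $[0,1]$. Let $\mu$ be their mean. The value of $u$ on $F$ is $-1-k\mu/n$, and its mean on $S\cup F$ is $-\chi$. Consequently

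$$u_1^2=\frac{k(\chi+\mu)^2}\chi,\qquad\Sigma_{j\ge2}u_j^2\le k\mu(1-\mu),\qquad u_0^2\ge n+(n+k)\chi^2=\frac{k\chi(1+\chi)^2}{1-\chi^2}.$$

The left side of (8) is less than

$$\frac{k\chi}{1-\chi^2}\Big((\chi+\mu)^2+\frac{1+\chi}2\,\mu(1-\mu)\Big).$$

The bracket is at most $(\chi+\mu)^2+1-\mu\le(1+\chi)^2$, which proves (8). QED.

**Theorem 2.** *In both problems, for every $\kappa>1$ and every $c\in\operatorname{conv}(A)$ with positive coordinates, there are $C\in\mathcal C(\kappa)$ and $d$ such that*

$$t(C,c,d)\ge2^{\gamma N-2}.$$

*Proof.* If $k\le0$, there is nothing to prove. Otherwise take the system of prop. 7 on the indices $S$, with all $s_j>1$. Fix $i\in Z$. Let $\Delta$ be the symmetric matrix with block $G-I$ on $S\times S$, with the vector $(g-(G-I)c_S)/c_i$ in the $S$-part of column $i$ and row $i$, and with zeros elsewhere. By choosing $G$ near $I$ and then scaling $g$ and $q$ down, we ensure that

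$$C=C_0+\alpha\Delta\in\mathcal C(\kappa).$$

For $\xi\in R^S$, let $\xi^\circ\in U$ equal $\xi$ on $S$ and be constant on $F$. For every $y\in U$, prop. 8 gives

$$\langle y,C(\xi^\circ-\tau u)\rangle=\alpha\langle y_S,G\xi-\tau g\rangle .$$

Hence there is a number $\nu$, zero in (II), such that $C(\xi^\circ-\tau u)+\nu e$ equals $\alpha(G\xi-\tau g)$ on $S$ and zero on $F$.

Define $b=d-c$ by requiring that $Cb$ equal $\alpha q$ on $S$, zero on $F$, and a constant $-W$ on $Z$. For $\tau=s_j$, take the solution $(\xi,\omega)$ of (7) and put

$$x=\tau(c-u)+\xi^\circ .$$

Then $x-\tau c=\xi^\circ-\tau u\in H$, $x_S=\xi$ and $x_Z=0$. Also, $x_F$ is positive if $g$ and $q$ were scaled down far enough. The vector $w$ in (1) has $w_S=\alpha\omega$ and $w_F=0$. For large $W$ it is positive on $Z$ at all the finitely many $s_j$. We have found strict solutions of (1) with $2^k$ different index sets. QED.

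**Corollary.** *In either problem, let $T(N,\kappa)$ be the largest value of $t(C,e/N,d)$ over all $C\in\mathcal C(\kappa)$ and all $d$. For fixed $\kappa>1$,*

$$\log_2T(N,\kappa)=\gamma N+O(\log N).$$

*For a sequence $\kappa_N>1$, the numbers $T(N,\kappa_N)$ are bounded by a polynomial in $N$ if and only if $\kappa_N=1+O(\sqrt{\log N/N})$.*

*Proof.* The first statement combines Theorems 1 and 2. By these theorems and the note after Theorem 1, a polynomial bound is equivalent to $\gamma N=O(\log N)$. Finally, $\gamma$ increases with $\kappa$ and is of exact order $(\kappa-1)^2$ as $\kappa\to1$. QED.

## 7. The Starting Algorithm

In our notation, the procedure of [1, section 6] runs as follows. For (I), begin with the set $Q$ containing the index of a vertex nearest to $d$. For (II), where the origin is adjoined to every index set [1, section 7], we begin with $Q$ empty. Compute

$$v_i=(d-P_Qd,\ a_i-P_Qd)\qquad(i\notin Q).$$

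If some $v_i$ is positive, add an index with the largest $v_i$ to $Q$ and repeat. Otherwise stop, and start the main algorithm at $c=e_Q/|Q|$.

**Theorem 3.** *In both problems, for every $\kappa>1$ and $N\ge2$, there are $C\in\mathcal C(\kappa)$ and $d$ such that the starting algorithm, however ties are broken, gives a point $c$ with*

$$t(C,c,d)\ge2^{\gamma^*N-13/\rho^2}.$$

*Proof.* We first construct a small cone on which the procedure selects one index too many. We then attach the system (7) to that index, and finally pass to the simplex. It suffices to obtain matrices of condition number at most $\kappa$, since they can be rescaled. If the integer $k$ chosen below is not positive, the assertion is trivial.

*1. A small cone.* Put $m=\lfloor4/\rho^2\rfloor+1$, $\beta=\rho/\sqrt m<1/2$ and $B=\{0,1,\dots,m\}$. Then $|B|\le6/\rho^2$. Let $M_0$ have unit diagonal, the entries $\beta$ in the rest of row and column 0, and zeros elsewhere. Its extreme eigenvalues are $1\pm\rho$, so the eigenvalues of $M=M_0/(1+\rho)$ lie in $[1/\sqrt\kappa,1]$.

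Consider (II) with the matrix $M$ and the point

$$d_B=M_0^{-1}(1,\tfrac12,\dots,\tfrac12)^\top .$$

The procedure selects the index 0 first. When $j$ more indices have been selected, the coordinate 0 of $P_Qd_B$ is

$$x_0=\frac{1-j\beta/2}{1-j\beta^2}\le1 ,$$

and each remaining index has $v_i=(\tfrac12-\beta x_0)/(1+\rho)>0$. Thus all of $B$ is selected. Taking $j=m$, we find

$$d_0=\frac{1-\rho\sqrt m/2}{1-\rho^2}<0,\qquad d_i=\tfrac12-\beta d_0\quad(1\le i\le m).$$

*2. Problem (II).* Add a set $S$ of $k$ indices. Take the system of prop. 7 on $S$, with

$$d_0<s_1<\dots<s_{2^k}=0 .$$

Since the solution at $s=0$ is strict and has empty index set, all coordinates of $q$ are negative. Let $\tilde C$ have the diagonal blocks $M$ and $G$, the vector $\delta g$ in the $S$-part of row and column 0, and zeros elsewhere. Let $\tilde d=(d_B,\delta G^{-1}q)$. For $G$ near $I$ and small $\delta>0$, the matrix $\tilde C$ is positive definite with condition number less than $\kappa$.

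For each $Q\subset B$, as $\delta\to0$, the numbers $v_i$ tend to those of part 1 when $i\in B$, and to zero when $i\in S$. For small $\delta$ the procedure therefore selects all of $B$ first. At $Q=B$ we have

$$v_S=\big(G-\delta^2(M^{-1})_{00}\,gg^\top\big)\,\delta G^{-1}q=\delta q+O(\delta^3)<0 .$$

So the procedure stops, and $c$ is a positive multiple of $e_B$.

Positive scaling does not change index sets in (II). We may thus replace the segment from $c$ to $\tilde d$ by the points

$$y=\tilde d+(s-d_0)e_B,\qquad s>d_0 .$$

For large $s$, the projection has the index set $B$. For $s=s_j<0$, take the solution $(\xi,\omega)$ of (7) and put

$$x_0=0,\qquad x_i=y_i+\beta s=\tfrac12+(1+\beta)(s-d_0)>0\quad(1\le i\le m),\qquad x_S=\delta\xi .$$

Then $w=\tilde C(x-y)$ satisfies

$$w_0=-(1-\rho)s+O(\delta^2)>0,\qquad w_i=0\quad(1\le i\le m),\qquad w_S=\delta\omega .$$

These are strict solutions with $2^k-1$ further index sets, so $t\ge2^k$. The choice $k=N-|B|$ proves the theorem for (II).

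*3. Problem (I).* Add to the preceding example a set $F$ of $n=N-|B|-k$ indices. Now let $k$ be the largest integer for which

$$\frac{|B|}{\sqrt\kappa-1}+\frac k{\kappa-1}<n .\tag{10}$$

This condition is equivalent to $k<(1-1/\kappa)N-(1+1/\sqrt\kappa)|B|$. Hence $k\ge\gamma^*N-2|B|-1\ge\gamma^*N-13/\rho^2$.

Write $\tilde x$ for the part of $x$ on $B\cup S$, and define on $H$

$$\|x\|^2=\tilde x^\top\tilde C\tilde x+|\bar x_F|^2/\sqrt\kappa .\tag{11}$$

On $H$ we have $|x|^2=|\tilde x|^2+|\bar x_F|^2+\langle e,\tilde x\rangle^2/n$. In the limiting case $G=I$, $\delta=0$, it follows that $\|x\|^2\le|x|^2$ and

$$\kappa\|x\|^2-|x|^2\ge(\sqrt\kappa-1)\big(|x_B|^2+|\bar x_F|^2\big)+(\kappa-1)|x_S|^2-\langle e,\tilde x\rangle^2/n .$$

By (10) and the Cauchy–Schwarz inequality, the right side is positive for $x\ne0$. We can therefore choose $G$ and $\delta$ in part 2 so that (11) has condition number less than $\kappa$. Extend the form to $R^N$ by making $e$ an eigenvector with an eigenvalue in the same range.

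Let $d$ equal $\sigma\tilde d$ on $B\cup S$, be constant on $F$, and have coordinate sum one. Consider first $\sigma=0$. The squared distance from $d$ to $a_i$ is $(1-1/n)/\sqrt\kappa$ for $i\in F$, and $\tilde C_{ii}>1/\sqrt\kappa$ otherwise. If $Q\subset F$ has $j$ elements, $1\le j<n$, then $P_Qd=e_Q/j$ and

$$v_i=\frac1{j\sqrt\kappa}\quad(i\in F\setminus Q),\qquad v_i=\frac1{\sqrt\kappa}\Big(\frac1j-\frac1n\Big)\quad(i\notin F).$$

By continuity, the procedure selects all of $F$ first when $\sigma>0$ is small. Once $Q\supset F$, (11) shows that $P_Qd$ is constant on $F$, and that the numbers $v_i$ are $\sigma$ times those of part 2. The procedure thus stops at $Q=F\cup B$.

The points $y(\lambda)$ are constant on $F$, have coordinate sum one, and satisfy

$$\tilde y(\lambda)=(1-\lambda)\frac{e_B}{n+|B|}+\lambda\sigma\tilde d .$$

Let $\tilde x(\lambda)$ be the projection of $\tilde y(\lambda)$ on the cone of part 2. As $\sigma\to0$, it tends uniformly to $(1-\lambda)e_B/(n+|B|)$. For small $\sigma$ its coordinate sum is therefore less than one. Complete it to a point of the simplex by a positive constant on $F$. By (11), this point is $Py(\lambda)$. As $\lambda$ runs through $(0,1)$, the point $\tilde y(\lambda)$ meets all the rays used in part 2. Hence $t\ge2^k$. QED.

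*Note:* For (II) and fixed $\kappa$, Theorem 3 is best possible up to a constant factor, since there are only $2^N$ index sets. For (I) we have $\gamma^*>\gamma$ for every $\kappa>1$, but we have not proved that $\gamma^*$ is the exact exponent of the starting algorithm.
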